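# The Price of Exact Feasibility for Random Agents with Finitely Many Communication Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we study how well a network can solve a convex problem with a global coupling constraint in $K$ communication rounds. The agents' data are i.i.d., the population problem has a multiplier, and the constraint must hold exactly for every input. Let $\Delta(n)$ be the expected loss per agent when $n$ agents solve their own problem in isolation. On an undirected network whose balls of radius $R$ all have $V(R)$ nodes, we show that the least possible loss lies between $\Delta(V(2K))$ and $\Delta(V(\lfloor K/2\rfloor))$. The lower bound covers algorithms that know the distribution and send unlimited messages. The upper bound is achieved by exchanging local problems, without knowing the distribution. Thus one algorithm, given $4K$ rounds, is as good as every $K$-round algorithm, for every such distribution. One-way links can be much weaker. For nondegenerate linear programs with finitely many agent types, one of them rigid, the least loss is $\exp(-\Theta(K^d))$ on a large $d$-dimensional torus, but only $\exp(-\Theta(K))$ on its one-way orientation. For two quadratic models, we compute the least loss exactly on every network.**

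## I. INTRODUCTION

Agents that share power, bandwidth or computing capacity must act after a limited number of message exchanges, and their actions must respect the shared budget. We consider the problem

$$\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N (A_ix_i-b_i)=0,\quad x_i\in\mathcal X_i, \tag{1}$$

where $f_i$ and $\mathcal X_i$ are convex, $A_i$ has $m$ rows, and only agent $i$ has the data $\theta_i=(f_i,A_i,b_i,\mathcal X_i)$.

Zhang and Zavlanos [1] combined the augmented Lagrangian method of [2] with finitely many consensus steps per iteration. Their method, C-ADAL, runs on undirected and directed networks, and the number of consensus steps controls its errors in optimality and feasibility. Asymptotically exact methods are given in [3]–[5], methods with feasible iterates in [6], and worst-case lower bounds in [7]–[9]. Worst-case guarantees must deteriorate as the diameter grows, because a remote agent can hold decisive data. However, it is reported in [1] that on most randomly generated problems far fewer consensus steps suffice than the theory requires: 10 were used in place of about 300.

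This observation raises a question about all algorithms. If the agents are random and no infeasibility is allowed, how much optimality must be lost when communication stops after $K$ rounds? We address it for i.i.d. agents whose population problem has a multiplier.

For undirected networks, we show that $K$ rounds are worth as much as belonging to an isolated group the size of a ball of radius $\Theta(K)$ (Theorem III.2 and Corollary III.3). When balls of equal radius have equal size, this determines the number of rounds needed for any accuracy to within a factor of four, up to rounding. The result holds for each distribution separately. It requires no smoothness, strong convexity or nondegeneracy, and it involves neither $N$ nor a spectral gap.

For directed networks, ball size does not determine the loss. We give a lower bound in terms of *chains*, which are sets of agents that can be ordered so that each has heard from all earlier ones (Theorem III.6). It applies when, with positive probability, an agent pays for moving off some affine hyperplane, and it needs either a common hyperplane or the absence of short directed cycles. For a class of linear programs on vertex-transitive networks, we match its exponent up to a logarithmic factor (Theorem III.9). On certain expanders, and for $K$ up to a multiple of $\log N$, the loss for these programs is doubly exponentially small in $K$ with two-way links. With one-way links it is only exponentially small, although the spectral norm assumption of [1] holds uniformly in $N$.

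The closest earlier work lies outside distributed augmented Lagrangian methods. Arrow and Radner [10] studied allocation in large random teams with a central manager. Papadimitriou and Yannakakis [11] studied the worst-case value of partial information in linear programming. Gharesifard and Smith [12] bounded a greedy submodular algorithm by the clique and chromatic numbers of an information graph. Online allocation with random arrivals [13], [14] is the case in which each agent hears from all its predecessors. For averaging i.i.d. values, the average over a ball is the benchmark in [15].

Our upper bound for undirected networks uses two known ideas: solving random subproblems separately [16], and averaging solutions over overlapping balls [17]. The main contribution is the lower bounds, which to our knowledge are new. The first is related to covering arguments for local algorithms [18] and to the use of periodic inputs in [19]. The second uses conditional expectations of a random price, as in stochastic programming duality [20].

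Section II gives the model and the algorithm. Section III contains the analysis, Section IV evaluates it on examples, and Section V concludes.

## II. PROBLEM FORMULATION

We call $\theta=(f,A,b,\mathcal X)$ a *type*. The cost of an allocation $u\in\mathbb R^m$ to this type is

$$p_\theta(u)=\min\{f(x):x\in\mathcal X,\ Ax-b=u\}\in\mathbb R\cup\{+\infty\}.$$

An agent can recover $x_i$ from $u_i$ locally, so (1) is equivalent to

$$\min\ \sum_i p_{\theta_i}(u_i)\quad\text{s.t.}\quad\sum_i u_i=0. \tag{2}$$

**Assumption II.1.** The types are i.i.d. The function $p$ is a proper convex normal integrand [21, Ch. 14], and every problem of the form (2) with a finite value has a minimizer. There exist $\lambda^\star\in\mathbb R^m$ and a measurable map $g$ such that $g(\theta)$ minimizes $p_\theta(u)+\langle\lambda^\star,u\rangle$, $\mathbb E g(\theta)=0$, and $F_\infty=\mathbb E p_\theta(g(\theta))$ is finite.

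The second sentence lets us select minimizers measurably. Minimizers exist for closed costs on compact sets, and for piecewise linear or quadratic costs that are bounded below. The last sentence is the optimality condition of the population problem, in which the constraint is imposed only in expectation. Define

$$\ell_\theta(u)=p_\theta(u)-p_\theta(g(\theta))+\langle\lambda^\star,u-g(\theta)\rangle\ge0 .$$

If $\sum_iu_i=0$, the expected cost per agent equals $F_\infty$ plus the *loss*

$$\mathcal L(u)=\frac1N\sum_i\mathbb E\,\ell_{\theta_i}(u_i).$$

The loss of $n$ agents with full information is

$$\Delta(n)=\frac1n\,\mathbb E\min\Big\{\sum_{i=1}^n\ell_{\theta_i}(u_i):\sum_{i=1}^nu_i=0\Big\}.$$

Thus $\mathcal L(u)-\Delta(N)$ is the expected suboptimality per agent in (1). The function $\Delta$ depends only on the distribution. For example, it equals $\mathbb E\|g\|^2/n$ if $\ell_\theta(u)=\|u-g(\theta)\|^2$. It is of order $n^{-1/2}$ if $\ell_\theta(u)=|u-g(\theta)|$ and $g=\pm1$.

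The network may be directed and time-varying, with a schedule fixed in advance. Let $\mathcal I_i$ contain $i$ and all agents from which a message can reach $i$ in $K$ rounds. We say that $i$ *knows* $j$ if $j\in\mathcal I_i$.

A *$K$-round algorithm* is a collection of measurable maps $u_i=u_i((\theta_j)_{j\in\mathcal I_i})$. It is *feasible* if $\sum_iu_i=0$ for every profile of types. We write $\mathcal L_K^\star$ for the infimum of the loss over feasible algorithms. These may depend on the network and the distribution, and we do not limit their messages or computation. Randomization does not help, since the best random seed can be fixed.

A *group* is a set of agents who all know one another. A *fractional partition* is a family of groups $C$ with weights $w_C\ge0$ such that $\sum_{C\ni i}w_C=1$ for all $i$.

---

**Algorithm 1: Group averaging**

**Require:** A fractional partition and a common rule for selecting minimizers.

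1: For $K$ rounds, every agent forwards all types that it has received, and its own.

2: For each group $C\ni i$, agent $i$ computes the selected solution $u^C$ of (2) restricted to $C$. If there is none, it sets $u^C=0$.

3: Agent $i$ outputs $u_i=\sum_{C\ni i}w_Cu_i^C$.

---

Algorithm 1 does not use the distribution. It is feasible because $\sum_iu_i=\sum_Cw_C\sum_{i\in C}u_i^C=0$.

## III. LOSS ANALYSIS

In this section, we first compare $\mathcal L_K^\star$ with $\Delta$. Next, we develop the lower bound for directed networks and apply it to linear programs. Finally, we solve two models exactly. Assumption II.1 is in force throughout.

### A. Comparison with isolated groups

For i.i.d. types $\hat\theta_1,\dots,\hat\theta_n$ and weights $w\in\mathbb R^n_{\ge0}$, let

$$O(w)=\inf\Big\{\sum_{a:w_a>0}w_a\ell_{\hat\theta_a}(v_a):\sum_aw_av_a=0\Big\}.$$

**Lemma III.1.** We have $\mathbb E\,O(w)\ge\Delta(n)\sum_aw_a$. In particular, $\Delta$ is nonincreasing.

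*Proof.* The function $O$ is positively homogeneous. It is also subadditive. Indeed, if $v$ and $v'$ are feasible for $w$ and $w'$, then $(w_av_a+w'_av'_a)/(w_a+w'_a)$ is feasible for $w+w'$, and convexity bounds its cost by the sum of the two costs.

The $n$ cyclic shifts of $w$ add up to $(\sum_aw_a)\mathbf 1$, and they all have the same value of $\mathbb E\,O$. Hence

$$n\,\mathbb E\,O(w)\ge\Big(\sum_aw_a\Big)\mathbb E\,O(\mathbf 1)=\Big(\sum_aw_a\Big)n\Delta(n).$$

The choice $w=(1,\dots,1,0)$ gives $\Delta(n-1)\ge\Delta(n)$. □

Let $\chi$ be the least number of colors with which the agents can be colored so that no set $\mathcal I_i$ contains a color twice.

**Theorem III.2.** *On every network, $\mathcal L_K^\star\ge\Delta(\chi)$. If all groups of a fractional partition have at least $n$ members, then Algorithm 1 has loss at most $\Delta(n)$.*

*Proof.* Fix a feasible algorithm and a coloring $c$ with $\chi$ colors. Draw i.i.d. types $\hat\theta_1,\dots,\hat\theta_\chi$, and run the algorithm on the profile $\theta_i=\hat\theta_{c(i)}$.

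The colors in $\mathcal I_i$ are distinct, so the types known to agent $i$ are still i.i.d. Therefore $\mathbb E\,\ell_{\theta_i}(u_i)$ is the same as under the true distribution, for every $i$.

Let $N_a$ be the number of agents of color $a$, and let $v_a$ be their average allocation. The algorithm is feasible on this profile, so $\sum_aN_av_a=0$. By convexity,

$$\sum_i\ell_{\theta_i}(u_i)\ge\sum_aN_a\ell_{\hat\theta_a}(v_a)\ge O(N_1,\dots,N_\chi).$$

Taking expectations and using Lemma III.1 gives $N\mathcal L(u)\ge N\Delta(\chi)$.

For the second claim, the terms containing $\lambda^\star$ sum to a constant on the feasible set of each group. So $u^C$ also minimizes $\sum_{i\in C}\ell_{\theta_i}$. Convexity, Lemma III.1 and $\sum_Cw_C|C|=N$ give

$$N\mathcal L(u)\le\sum_Cw_C|C|\,\Delta(|C|)\le N\Delta(n). \qquad\square$$

For a fixed connected undirected network, let $V_{\min}(R)$ and $V_{\max}(R)$ be the least and largest numbers of nodes in a ball of radius $R$.

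**Corollary III.3.** On every such network,

$$\Delta(V_{\max}(2K))\le\mathcal L_K^\star\le\Delta(V_{\min}(\lfloor K/4\rfloor)).$$

If $V_{\min}=V_{\max}=V$, then

$$\Delta(V(2K))\le\mathcal L_K^\star\le\Delta(V(\lfloor K/2\rfloor)), \tag{3}$$

and Algorithm 1 with $4K$ rounds has loss at most $\mathcal L_K^\star$.

*Proof.* Two agents in the same set $\mathcal I_i$ are within distance $2K$. Greedy coloring therefore gives $\chi\le V_{\max}(2K)$.

Let $R=\lfloor K/4\rfloor$, and choose a maximal set of centers at pairwise distances greater than $2R$. Assign each node to its nearest center, breaking ties by index. Each resulting cell contains the ball of radius $R$ around its center and lies within distance $2R$ of that center. The cells are thus groups of size at least $V_{\min}(R)$.

If all balls of equal radius have equal size, use instead the $N$ balls of radius $\lfloor K/2\rfloor$, each with weight $1/V(\lfloor K/2\rfloor)$. The last claim follows by using this construction with $4K$ in place of $K$. □

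On the path graph used in [1], we can color the nodes periodically. If $N\ge K^2$, we can also split them into intervals of $K$ or $K+1$ nodes. This gives $\Delta(2K+1)\le\mathcal L_K^\star\le\Delta(K)$.

The lower bound also applies to approximately feasible methods. Suppose that each $p_\theta$ is $L$-Lipschitz and that an algorithm guarantees $\|\sum_iu_i\|\le\eta N$ for every profile. Subtracting the mean residual on the colored profile shows that its expected cost per agent is at least $F_\infty+\Delta(\chi)-L\eta$. It is essential that the guarantee holds for every profile. If the distribution is known, the rule $u_i=g(\theta_i)$ satisfies the constraint in expectation without any communication.

Algorithm 1 transmits whole local problems. Under a local interior condition, a standard cutting-plane argument [22] replaces these by short messages.

**Proposition III.4.** Consider a fixed connected undirected network. Suppose that every type has a compact set $\mathcal X$ and a closed cost with $0\le f\le\bar F$ on $\mathcal X$. Suppose also that $A\mathcal X-b$ contains the ball of radius $r>0$ about the origin and lies in the ball of radius $B$. For every integer $R\ge1$ and $0<\epsilon\le\bar F$, loss $\Delta(V_{\min}(R))+\epsilon$ is achieved by a feasible algorithm that does not use the distribution. It takes $O(Rm\log(2B\bar F/(r\epsilon)))$ rounds, with messages of $m+1$ real numbers.

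*Proof.* Use the cells above with parameter $R$. Each is spanned by a tree of depth at most $2R$. Fix a cell, let $F_C$ be its optimal cost per agent, and put $\Lambda=\bar F/r$.

The center maintains a convex set of prices, initially the ball $\mathcal B$ of radius $\Lambda$. At step $k$ it broadcasts the centroid $\lambda_k$. Each agent minimizes $f_i(x)+\langle\lambda_k,A_ix-b_i\rangle$ over $\mathcal X_i$. The center collects the average cost $\bar f_k$ and average residual $\bar r_k$, and weak duality gives $\bar f_k+\langle\lambda_k,\bar r_k\rangle\le F_C$. If $\bar r_k=0$, the responses are optimal. Otherwise the center keeps the prices with $\langle\bar r_k,\lambda-\lambda_k\rangle\ge0$.

A cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume [23]. Put $s=\epsilon/(2\Lambda B)$ and take $T>3m\log(1/s)$ steps. If some $\lambda\in\mathcal B$ had $\langle\bar r_k,\lambda-\lambda_k\rangle>\epsilon$ for all $k$, then $(1-s)\lambda+s\mathcal B$ would survive every cut. This is impossible because $s^m>(1-1/e)^T$. Hence

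$$\max_{\lambda\in\mathcal B}\min_k\,(\bar f_k+\langle\lambda,\bar r_k\rangle)\le F_C+\epsilon .$$

By the minimax theorem, some convex combination of the responses has average residual $\bar r$ and average cost at most $F_C+\epsilon-\Lambda\|\bar r\|$. The center broadcasts its coefficients and $\bar r$. If $\bar r\ne0$, each agent then moves a fraction $\|\bar r\|/(r+\|\bar r\|)$ of the way to a local point with residual $-r\bar r/\|\bar r\|$. This cancels the residual and adds at most $\Lambda\|\bar r\|$ to the average cost. The total number of rounds is $O(RT)$. □

### B. Chains in directed networks

The lower bound in Theorem III.2 holds on directed networks, but these may contain no group with two members. We show that this is a real obstruction.

A *chain* is a set of agents that can be ordered so that each member knows all earlier members. The empty set is a chain. Subsets of chains are chains, and a chain inside $\mathcal I_i\setminus\{i\}$ can be extended by placing $i$ last. Therefore,

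$$\text{for } S\subseteq\mathcal I_i\setminus\{i\},\quad S\text{ is a chain}\iff S\cup\{i\}\text{ is a chain}. \tag{4}$$

Let $\omega$ be the largest size of a chain, and define

$$Z_i(t)=\sum_{\text{chains }S\subseteq\mathcal I_i\setminus\{i\}}t^{|S|},\qquad Z(t)=\max_iZ_i(t).$$

Let $H$ be the convex function equal to $s^2$ for $|s|\le1$ and to $2|s|-1$ otherwise.

**Assumption III.5.** There exist a set of types $\mathcal R$ of probability $q>0$, a constant $\kappa>0$, and a bounded measurable map $a$, vanishing off $\mathcal R$, such that

$$\ell_\theta(u)\ge\kappa H(1-\langle a(\theta),u\rangle)\quad\text{for all }\theta\in\mathcal R,\ u\in\mathbb R^m .$$

We call the types in $\mathcal R$ *rigid*. A rigid agent pays for leaving an affine hyperplane that misses the origin. It may be indifferent in all other directions.

**Theorem III.6.** *Let Assumption III.5 hold. Suppose that either (a) $a$ is constant on $\mathcal R$, or (b) no two agents know each other. Then there is $t\ge1$, depending only on the distribution, such that every feasible algorithm with $\mathbb E\|u_i\|<\infty$ for all $i$ satisfies*

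$$\mathcal L(u)\ge\frac{\kappa q^2}{4Z(t)^2}.$$

*Proof.* We construct a random price whose conditional expectation, given the information of agent $i$, is a multiple of $a_i=a(\theta_i)$.

Let $\bar a=\mathbb Ea$, $Q=\mathbb E\,aa^T$ and $\|a\|\le M$. Almost surely $a$ lies in the range of $Q$, and we work in this subspace, where $Q$ is invertible. Define

$$y_i=a_ia_i^TQ^{-1}-I,\qquad t=1+M^2\|Q^{-1}\|.$$

Then $\mathbb Ey_i=0$ and $\|y_i\|\le t$. For a nonempty chain $S$ with order $l_1,\dots,l_n$, put

$$y_S=y_{l_n}\cdots y_{l_2}(a_{l_1}-\bar a).$$

This is well defined. In case (b) the order is unique. In case (a), write $a=a_0\mathbf 1_{\mathcal R}$. The subspace is then a line, $y_l=\mathbf 1_{\mathcal R}(\theta_l)/q-1$, and $y_S=qa_0\prod_{l\in S}y_l$ does not depend on the order.

The price is

$$Y=\bar a+\sum_{\text{chains }S\ne\emptyset}y_S .$$

Integrating out any one type in $S$ annihilates $y_S$. So conditioning on the types in $\mathcal I_i$ keeps exactly the chains contained in $\mathcal I_i$.

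Let $Y_i$ be the sum of $y_S$ over the nonempty chains in $\mathcal I_i\setminus\{i\}$. By (4), the chains in $\mathcal I_i$ that contain $i$ are $\{i\}$ and the extensions of these chains, and $y_{S\cup\{i\}}=y_iy_S$. Hence

$$\mathbb E[Y\mid(\theta_j)_{j\in\mathcal I_i}]=\bar a+(a_i-\bar a)+(I+y_i)Y_i=s_ia_i, \tag{5}$$

where $s_i=1+\langle a_i,Q^{-1}Y_i\rangle$.

The vector $Y_i$ has mean zero and is independent of $\theta_i$, so $\mathbb E[s_i\mathbf 1_{\mathcal R}(\theta_i)]=q$. Moreover, $\|y_S\|\le2Mt^{|S|-1}$, which gives $|s_i|\le2Z_i(t)$.

Since $Y$ is bounded and each $u_i$ is integrable, feasibility and (5) imply

$$0=\mathbb E\Big\langle Y,\sum_iu_i\Big\rangle=\sum_i\mathbb E[s_i\langle a_i,u_i\rangle].$$

Put $\delta_i=\mathbf 1_{\mathcal R}(\theta_i)-\langle a_i,u_i\rangle$. Then $\sum_i\mathbb E[s_i\delta_i]=Nq$, and therefore

$$\frac1N\sum_i\mathbb E|\delta_i|\ge\frac{q}{2Z(t)} .$$

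Finally, $\ell_{\theta_i}(u_i)\ge\kappa H(\delta_i)$ for every type, because $\delta_i=0$ off $\mathcal R$. Jensen's inequality and $q/(2Z(t))\le1$ complete the proof. □

Integrability is automatic if there are finitely many types, or if the allocations are uniformly bounded.

Call a fixed strongly connected digraph, with $N\ge2$ and no loops, *$K$-layered* if any two directed walks of length at most $2K$ with the same endpoints have the same length.

**Lemma III.7.** On every network,

$$Z_i(t)\le\min\{(1+t)^{|\mathcal I_i|},\ (1+t|\mathcal I_i|)^{\omega-1}\}.$$

On a $K$-layered network with in-degrees at most $D$, no two agents know each other, $\omega=K+1$, and $Z(t)\le(D(1+t))^K$.

*Proof.* The first bound counts all subsets of $\mathcal I_i$. The second counts those with at most $\omega-1$ elements.

A layered network has no closed walk of length between $1$ and $2K$, as comparison with the empty walk shows. So no two agents know each other, and the vertices of a walk of length $K$ form a chain of size $K+1$.

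Conversely, let $l_1,\dots,l_n$ be an ordered chain, and let $\operatorname{dist}$ denote directed distance. Then

$$\operatorname{dist}(l_1,l_{k+1})=\operatorname{dist}(l_1,l_k)+\operatorname{dist}(l_k,l_{k+1}),$$

because both sides are lengths, at most $2K$, of walks with the same endpoints. The chain therefore lies on one walk of length at most $K$. Thus every chain counted in $Z_i$ lies on a walk of length $K$ ending at $i$. There are at most $D^K$ such walks, and each contributes at most $(1+t)^K$. □

Under Assumption III.5, integrable feasible algorithms on layered networks of bounded degree thus have loss at least $ce^{-CK}$. This holds no matter how fast $\Delta$ decays or how well the network mixes.

### C. Linear programs

Let $\mathcal M_\theta$ be the set of minimizers of $\ell_\theta$.

**Assumption III.8.** There are finitely many types, with probabilities $q_\theta>0$. Each $p_\theta$ is finite on $\mathbb R^m$ and piecewise linear. The origin is interior to $\sum_\theta q_\theta\mathcal M_\theta$. For some type $\theta_0$, the origin is not in the affine hull of $\mathcal M_{\theta_0}$.

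Finiteness means that an agent can cover any imbalance at some cost. The interior condition is nondegeneracy of the population problem, and the last condition provides a rigid type. An example is given by two equally likely types with costs $|u-1|$ and $\max\{0,|u|-2\}$.

Call a network *transitive* if a group of permutations of the agents acts transitively and preserves the relation $j\in\mathcal I_i$. Every fixed vertex-transitive digraph has this property.

**Theorem III.9.** *Let Assumption III.8 hold. There are constants $c,C,t>0$, depending only on the distribution, such that on every transitive network with $|\mathcal I_i|=V$,*

$$c\,e^{-C\omega\log(2V)}\le c\,Z(t)^{-2}\le\mathcal L_K^\star\le Ce^{-c\omega}.$$

*Proof.* Choose $a_0$ with $\langle a_0,u\rangle=1$ on $\mathcal M_{\theta_0}$. By Hoffman's error bound for linear inequalities [24], $\ell_{\theta_0}(u)$ is at least a positive multiple of the distance from $u$ to $\mathcal M_{\theta_0}$. Since $H(s)\le2|s|$, Assumption III.5 holds with $\mathcal R=\{\theta_0\}$. Theorem III.6(a) and Lemma III.7 give the lower bounds.

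For the upper bound, the relative interior of a sum of convex sets is the sum of their relative interiors. So there are points $g_\theta$ in the relative interior of $\mathcal M_\theta$ with $\sum_\theta q_\theta g_\theta=0$. Let $T_\theta$ be the subspace parallel to $\mathcal M_\theta$. These subspaces span $\mathbb R^m$, so there are linear maps $\Pi_\theta:\mathbb R^m\to T_\theta$ with $\sum_\theta\Pi_\theta=I$. Fix $r>0$ such that $g_\theta+v\in\mathcal M_\theta$ whenever $v\in T_\theta$ and $\|v\|\le r$.

If $\omega=1$, take $u=0$. Otherwise let $h=\lfloor\omega/2\rfloor$, and consider an ordered chain $S$ of size $2h$. Call its first $h$ members senders and the others absorbers. Let $\xi^S$ be the sum of $g_{\theta_j}$ over the senders.

For each type $\theta$, the first $k_\theta=\lceil q_\theta h/2\rceil$ absorbers of that type each take the correction $-\Pi_\theta\xi^S/k_\theta$. Other absorbers take zero. The last absorber also adds whatever is needed for the corrections $d_i^S$ to sum to $-\xi^S$. Each absorber can compute its correction, since it knows all earlier members.

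Suppose that at least $k_\theta$ absorbers have type $\theta$, for each $\theta$, and that $\|\xi^S\|\le\eta h$, where $\eta=r\min_\theta q_\theta/(2\max_\theta\|\Pi_\theta\|)$. Then the last absorber adds nothing, and $g_{\theta_i}+d_i^S\in\mathcal M_{\theta_i}$ for every absorber. By Hoeffding's inequality, this event fails with probability at most $Ce^{-ch}$. In all cases, $\sum_i\|d_i^S\|\le2\sum_\theta\|\Pi_\theta\xi^S\|\le Ch$. The functions $\ell_\theta$ are Lipschitz, so, enlarging $C$,

$$\mathbb E\sum_{i\text{ absorber}}\ell_{\theta_i}(g_{\theta_i}+d_i^S)\le Che^{-ch}. \tag{6}$$

Now let $\mathbb E_S$ denote the average over the images of one such chain under the permutation group. Each agent is a sender in a fraction $h/N$ of these images, and an absorber in the same fraction. Define

$$u_i=\frac Nh\,\mathbb E_S\big[\mathbf 1\{i\text{ is an absorber}\}(g_{\theta_i}+d_i^S)\big].$$

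Then $\sum_iu_i=\sum_ig_{\theta_i}-\frac Nh\mathbb E_S\xi^S=0$ for every profile. Each $u_i$ is a convex combination of the points $g_{\theta_i}+d_i^S$. Convexity and (6) give $\mathcal L(u)\le Ce^{-ch}$. □

Unlike Algorithm 1, this algorithm uses the distribution.

**Corollary III.10.** Let Assumption III.8 hold and let $K\ge1$. The following bounds hold, with constants depending only on the distribution and $d$.

1. On the undirected torus $\mathbb Z_n^d$ with $n>2K$, we have $ce^{-CK^d}\le\mathcal L_K^\star\le Ce^{-cK^d}$.
2. On the same torus with only the links $x\to x+e_k$, we have $ce^{-CK}\le\mathcal L_K^\star\le Ce^{-cK}$.
3. There is an infinite family of digraphs of in-degree two, with doubly stochastic weight matrices satisfying $\|W-\mathbf 1\mathbf 1^T/N\|\le\beta$ for a fixed $\beta<1$, on which $ce^{-CK}\le\mathcal L_K^\star\le Ce^{-cK}$ for $K\le c\log N$. When their links are made two-way, $\mathcal L_K^\star\le C\exp(-c\,3^{K/2})$ in the same range.

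*Proof.* In an undirected network, a ball of radius $\lfloor K/2\rfloor$ is a chain. Part 1 follows from this, Theorem III.9 and the first bound in Lemma III.7.

On the one-way torus, each step increases the sum of the coordinates by one modulo $n$. The network is therefore $K$-layered, which gives part 2.

For part 3, take the Cayley digraphs of $SL_2(\mathbb F_p)$, for large primes $p$, with generators $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. Their underlying 4-regular graphs have girth at least $c\log p$ [25] and a spectral gap bounded away from zero [26].

Let $P_1,P_2$ be the permutation matrices of the generators, and let $W=(I+P_1+P_2)/3$. Then

$$\|v\|^2-\|Wv\|^2\ge\tfrac19\big(\|v-P_1v\|^2+\|v-P_2v\|^2\big),$$

so the spectral gap gives $\beta<1$. If the girth exceeds $4K$, two directed walks of length at most $2K$ with the same endpoints coincide. The digraph is then $K$-layered. In the undirected graph, $\omega\ge V(\lfloor K/2\rfloor)=2\cdot3^{\lfloor K/2\rfloor}-1$. Theorem III.9 applies in both cases. □

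### D. Exact values on every network

The next result identifies one model governed exactly by ball sizes and another governed exactly by chains. Let $\mathcal O_j=\{i:j\in\mathcal I_i\}$ be the set of agents who know $j$.

**Theorem III.11.** *The following hold on every network, directed or time-varying.*

*(a) If $\ell_\theta(u)=\|u-g(\theta)\|^2$ and $\sigma^2=\mathbb E\|g\|^2<\infty$, then*

$$\mathcal L_K^\star=\frac{\sigma^2}N\sum_j\frac1{|\mathcal O_j|}.$$

*(b) Let $m=1$ and $0<q<1$. Suppose that an agent has cost $(u-1)^2$ with probability $q$, and cost zero for all $u$ otherwise. Then, with $\gamma=(1-q)/q$,*

$$\mathcal L_K^\star=\frac{qN}{\sum_iZ_i(\gamma)} .$$

*Proof.* (a) Write $g_j=g(\theta_j)$, and put

$$Y=\sum_j\frac{g_j}{|\mathcal O_j|},\qquad\lambda_i=\sum_{j\in\mathcal I_i}\frac{g_j}{|\mathcal O_j|},\qquad\tau=\sigma^2\sum_j\frac1{|\mathcal O_j|}.$$

The rule $u_i=g_i-\lambda_i$ is feasible, and its total loss is $\sum_i\mathbb E\|\lambda_i\|^2=\tau$.

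Conversely, $\lambda_i$ is the conditional expectation of $Y$ given the types in $\mathcal I_i$. Every feasible algorithm with finite loss therefore satisfies $\sum_i\mathbb E\langle\lambda_i,u_i\rangle=0$. Hence $\sum_i\mathbb E\langle\lambda_i,g_i-u_i\rangle=\tau$, and the Cauchy–Schwarz inequality shows that its total loss is at least $\tau$.

(b) Here $\lambda^\star=0$ and $\ell_\theta=p_\theta$. Minimizing the total loss is a feasible finite-dimensional convex quadratic program, with one equality constraint per profile. So strong duality holds.

Let $y_i=\gamma$ if agent $i$ has the quadratic cost, and $y_i=-1$ otherwise. These variables are independent, with mean zero and variance $\gamma$. Write the Lagrangian as $\mathbb E[\sum_i\ell_{\theta_i}(u_i)+Y\sum_iu_i]$, and expand the multiplier as $Y=\sum_Sc_S\prod_{l\in S}y_l$. Its conditional expectation for agent $i$ is

$$\lambda_i=\sum_{S\subseteq\mathcal I_i\setminus\{i\}}(c_S+c_{S\cup\{i\}}y_i)\prod_{l\in S}y_l .$$

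The dual function is finite exactly when $\lambda_i=0$ whenever $y_i=-1$. Equivalently,

$$c_{S\cup\{i\}}=c_S\quad\text{for all }i\text{ and all }S\subseteq\mathcal I_i\setminus\{i\}. \tag{7}$$

We have $\min_u[(u-1)^2+\lambda u]=\lambda-\lambda^2/4$ and $\mathbb E(1+y_i)^2=1/q$. Under (7), the dual function therefore equals

$$Nc_\emptyset-\frac1{4q}\sum_i\sum_{S\subseteq\mathcal I_i\setminus\{i\}}c_S^2\gamma^{|S|}.$$

Condition (7) forces $c_S=c_\emptyset$ on all chains. By (4), it permits $c_S=0$ on all other sets, and this choice is optimal. Maximizing over $c_\emptyset$ gives $qN^2/\sum_iZ_i(\gamma)$, which is $N\mathcal L_K^\star$. □

Part (a) also gives $\mathcal L_K^\star$ up to constant factors on every network whenever the costs $p_\theta$ are uniformly smooth and strongly convex.

## IV. NUMERICAL EXAMPLES

In this section, we evaluate the results above. All numbers come from the formulas, not from simulation.

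First, consider an undirected ring with $N>3K$ and $N$ divisible by $2K+1$. Theorem III.2 gives

$$\Delta(2K+1)\le\mathcal L_K^\star\le\Delta(K+1).$$

Model (a) of Theorem III.11 attains the lower bound. In model (b), $\Delta(n)=q^n$. Counting chains by their leftmost member gives $Z_i(\gamma)=(1+\gamma)^K+K\gamma(1+\gamma)^{K-1}$, and so

$$\mathcal L_K^\star=\frac{q^{K+1}}{1+K(1-q)}=\frac{\Delta(K+1)}{1+K(1-q)} .$$

This corresponds to a group of $K+O(\log K)$ agents. Thus neither group size in the bound can be improved by a constant factor for all distributions.

Next, take model (b) with $q=1/2$. On a large one-way ring, $Z_i(1)=2^K$. On the one-way expanders of Corollary III.10 with girth above $4K$, counting chains by their most distant member gives $Z_i(1)=1+\frac23(4^K-1)$. Table I lists the resulting losses. Its last row is the bound (3).

TABLE I: Least loss per agent in model (b) with $q=1/2$.

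| Network | $K=2$ | $K=4$ | $K=6$ | $K=8$ |
|---|---|---|---|---|
| One-way ring | $1.3\cdot10^{-1}$ | $3.1\cdot10^{-2}$ | $7.8\cdot10^{-3}$ | $2.0\cdot10^{-3}$ |
| Two-way ring | $6.3\cdot10^{-2}$ | $1.0\cdot10^{-2}$ | $2.0\cdot10^{-3}$ | $3.9\cdot10^{-4}$ |
| One-way expander | $4.5\cdot10^{-2}$ | $2.9\cdot10^{-3}$ | $1.8\cdot10^{-4}$ | $1.1\cdot10^{-5}$ |
| Two-way expander (upper bound) | $3.1\cdot10^{-2}$ | $7.6\cdot10^{-6}$ | $1.1\cdot10^{-16}$ | $3.4\cdot10^{-49}$ |

Finally, consider an underdetermined least-squares problem, similar to the estimation problem in [1] but without box constraints. Let

$$p_\theta(u)=(1-\langle a,u\rangle)^2,$$

with $a$ uniform on the unit sphere of $\mathbb R^m$ and $m\ge3$. Then $\lambda^\star=0$, $g=a$, and Assumption III.5 holds with $q=\kappa=1$.

Almost surely, two agents can solve $\langle a_1,u\rangle=1$ and $\langle a_2,-u\rangle=1$. Hence $\Delta(2)=0$, and on a two-way ring Algorithm 1 has zero loss after one round. Its minimum-norm allocations are integrable because $m\ge3$.

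On a one-way ring with $N>2K$, Theorem III.6(b) and Lemma III.7 show that every integrable feasible algorithm has loss at least $ce^{-CK}$. This order is attained as follows. Agent $j$ takes the allocation $a_j$ and passes the resulting imbalance forward. Each of the next $K-1$ agents absorbs the component orthogonal to its own vector, at no cost, and passes on the rest. The $K$-th agent absorbs what remains. Each projection divides the mean square by $m$, so the loss is $m^{-K}$. Loss $\epsilon$ therefore takes one round with two-way links and $\Theta(\log(1/\epsilon))$ rounds on a sufficiently large one-way ring.

## V. CONCLUSIONS

We studied the loss that finite communication forces on exactly feasible algorithms for convex coupled problems with i.i.d. agents. On undirected networks whose balls of equal radius have equal size, averaging the solutions of local subproblems is optimal for every admissible distribution, up to a factor of four in the number of rounds. On directed networks, chains impose a further limit that ball sizes and spectral gaps do not detect.

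These results give a benchmark for consensus-based methods such as C-ADAL, but they do not show that those methods attain it. Three gaps remain. The bounds of Corollary III.3 can be far apart when ball sizes vary widely. The exponents in Theorem III.9 can differ by a logarithmic factor. The short-message implementation needs an interior condition and costs a factor of order $m\log(1/\epsilon)$ in rounds.
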